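# SEQUENTIAL SEARCH WITH UNKNOWN OVERLOOK DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

An object lies in one of $N$ boxes with known probabilities, and each box has a known search cost. As in the model of G. J. Hall, every search has a random overlook probability, which is independent of the object's location and is disclosed once the search is made. We study the rule that picks a box with probability proportional to its posterior probability divided by its cost. This rule makes no use of the law of the overlook probabilities. If the boxes are independent and satisfy Hall's monotonicity condition, for instance if each has i.i.d. overlook probabilities, its expected cost is at most $\pi/2$ times that of an optimal searcher who knows the law. It is therefore within $\pi/2$ of the Bayes cost for every prior on such laws, including priors that make the boxes dependent.

The constant is sharp in two senses, already in the i.i.d. case. The minimax ratio over all search rules tends to $\pi/2$ as the largest location probability tends to zero. And unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time searcher can guarantee a smaller constant multiple of the Bayes cost, even when given a finitely supported prior explicitly. For arbitrary joint laws the rule is within a factor 2 of optimal, and under the same complexity assumption 2 is the best constant attainable in polynomial time.

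*Subject classification.* Primary 90B40; secondary 62C20, 68Q17.

*Key words and phrases.* Adaptive search, random overlook probability, posterior sampling, minimax ratio, hardness of approximation.

## 1. Introduction and summary.

One of $N$ boxes contains a stationary object. Box $i$ contains it with known probability $p_i>0$, and a search of that box has known cost $c_i>0$. If the object is in box $i$, the $j$th search of that box misses it with probability $\alpha_{ij}$. The array $\{\alpha_{ij}\}$ is random and independent of the location, and the value of $\alpha_{ij}$ is disclosed when the corresponding search is made. One box is searched each day, and the aim is to find the object at the least expected total cost.

This model is due to Hall [8], who assumed that the rows of the array are independent and have known laws. Under a monotonicity condition on each row he proved the optimality of the rule of Blackwell, Black [1] and Kadane [12] (the B.B.K. rule), which takes a box with the greatest chance of immediate success per unit cost. In [9] he allowed dependent rows, again under a monotonicity condition, for the problem of maximizing the chance of detection in a given number of searches.

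Among Hall's applications is the *adaptive search problem*, in which $\alpha_{i1},\alpha_{i2},\dots$ is a sample from an unknown distribution $F_i$. He solved it for certain independent priors on $F_1,\dots,F_N$, and he gave an independent prior for which the B.B.K. rule fails. Independent priors belong to the theory of Gittins indices [6]. That theory does not apply when experience in one box is informative about another, nor when no prior is available. Two questions remain. How much must a searcher lose by not knowing the $F_i$? And, given a prior, how close to the Bayes cost can one come with a feasible amount of computation?

In the worst case both answers are the factor $\pi/2$, and one rule attains both. The rule is *posterior sampling*: search box $i$ with probability proportional to its current posterior probability divided by $c_i$. Our results are as follows.

1. For independent rows satisfying Hall's strong monotonicity condition, posterior sampling costs at most $\pi/2$ times the optimum (Theorem 3.1). The bound passes to every mixture of such laws, and hence to the adaptive problem with any prior (Corollary 3.1).
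2. In the adaptive problem, for all location probabilities and costs, no rule has worst-case ratio below $\pi/2-11/(4+\log(1/\delta))$, where $\delta=\sum p_i^2$ (Theorem 4.1).
3. For the adaptive problem with a finitely supported prior, it is NP-hard to approximate the Bayes cost within any constant less than $\pi/2$. No polynomial-time searcher attains such a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For general dependent arrays the same holds with 2 in place of $\pi/2$ (Theorem 5.1), and posterior sampling attains 2 (Theorem 3.2).

In the hard problems of Theorem 5.1 each row satisfies Hall's monotonicity condition, so independence is the only hypothesis of his theorem that fails. We do not determine the exact minimax ratio for fixed $N$, and we do not treat Hall's discounted problem.

Several earlier ideas enter. Sampling from a posterior goes back to Thompson [18]. Sellke and Valiant [17] recently proved that it makes at most twice the optimal expected number of mistakes in bandit problems with independent arms.

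When all $\alpha_{ij}=0$ and the costs are equal, Theorem 3.1 reduces to the theorem of Chung, Hajela and Seymour [3] on the move-to-front rule, whose sharpness follows from an inverse-square example of Gonnet, Munro and Suwanda [7]. Our Lemma 3.2 is a form of the inequality in [3]. The new step is a potential function that brings it to bear on all of Hall's monotone processes.

In scheduling with unknown job lengths the standard guarantee is a factor 2 against a scheduler who knows the lengths [16], [13], [11], [10]. Theorem 3.2 adapts the argument of Jäger and Warode [11], and Theorem 4.2 is a discrete form of an example in [16]. We include them because they are the counterparts of the hardness result at 2. For exponential jobs of equal weight, Merlis et al. [15] give examples in which knowing the means lowers the ratio from about 2 to 1.274. The equal-weight scheduling form of Theorem 4.1 is essentially implicit in these examples.

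The use of boxes as tests appears in work on correlated Pandora's box problems [2], [19]. Amplifying hardness by taking parities is a standard device, used for decision trees in [14]. We combine these two ideas with Feige's covering theorem [5] to reach the exact thresholds.

## 2. The model and the cost of the informed searcher.

Fix $\mathbf p$ and $\mathbf c$, and let $P$ be the law of the array. A policy $\sigma$ chooses each box from the observations so far, possibly at random. We let it run forever as though every search failed, so that its choices $i_1,i_2,\dots$ depend only on the array and on its own randomization. Let $\nu_n(i)$ be the number of searches of box $i$ in the first $n$ days, and put

$$w_i(m)=p_i\prod_{j=1}^m\alpha_{ij},\qquad W_n=\sum_{i=1}^N w_i(\nu_n(i)).$$

Given the array and the randomization, $W_n$ is the probability that the first $n$ searches fail. The posterior probability of box $i$ is then $w_i(\nu_n(i))/W_n$, whatever $P$ may be. The expected cost of $\sigma$ and the optimal cost are

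$$\varphi_\sigma(P)=E\sum_{n\ge0}c_{i_{n+1}}W_n,\qquad \varphi(P)=\inf_\sigma\varphi_\sigma(P).\tag{2.1}$$

Put $D_i=c_i\sum_{m\ge0}Ew_i(m)$. Counting only the searches needed in the box that holds the object gives $\varphi(P)\ge\sum D_i$. Our upper bounds are therefore trivial unless every $D_i$ is finite.

Let $\mathscr F_{im}$ be the $\sigma$-field generated by $\alpha_{i1},\dots,\alpha_{im}$. The *index* of box $i$ after $m$ searches is

$$r_i(m)=w_i(m)\,[1-E(\alpha_{i,m+1}\mid\mathscr F_{im})]/c_i .$$

The B.B.K. rule searches a box of largest current index.

DEFINITION 2.1. Row $i$ satisfies Hall's *strong monotonicity condition* (S.M.C.) if $r_i(m)$ is a.s. nonincreasing in $m$. Let $\mathscr M$ be the class of laws with independent rows, each satisfying the S.M.C. and having $D_i<\infty$. Let $\mathscr I\subset\mathscr M$ be the class of laws with independent rows in which row $i$ is i.i.d. from a distribution $F_i$ not concentrated at 1.

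Let $P\in\mathscr M$. Since $c_ir_i(k)=E[w_i(k)-w_i(k+1)\mid\mathscr F_{ik}]$ and $Ew_i(k)\to0$, we have

$$w_i(m)=c_i\,E\Big[\sum_{k\ge m}r_i(k)\Bigm|\mathscr F_{im}\Big].\tag{2.2}$$

Define measures on $(0,\infty)$ by

$$\mu_i^m(A)=c_i\,E\big[\#\{k\ge m:r_i(k)\in A\}\bigm|\mathscr F_{im}\big],\qquad \mu_i=\mu_i^0 .$$

By the S.M.C. and (2.2), almost surely

$$\mu_i^m\text{ is carried by }(0,r_i(m)],\qquad \int y\,\mu_i^m(dy)=w_i(m).\tag{2.3}$$

For measures $\mu,\mu'$ on $(0,\infty)$ write

$$G(\mu,\mu')=\iint\min(x,y)\,\mu(dx)\mu'(dy)=\int_0^\infty\mu(t,\infty)\,\mu'(t,\infty)\,dt .$$

The following lemma recovers Hall's theorem together with a formula for the optimal cost.

LEMMA 2.1. *If $P\in\mathscr M$, then $G(\mu_i,\mu_i)\le2D_i$, the B.B.K. rule is optimal, and*

$$\varphi(P)=\sum_iD_i+\sum_{i<l}G(\mu_i,\mu_l)<\infty .\tag{2.4}$$

PROOF. By (2.2), $D_i=c_i^2E\sum_{m\le k}r_i(k)$. Put $X(t)=c_i\#\{k:r_i(k)>t\}$. Then

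$$G(\mu_i,\mu_i)=\int_0^\infty (EX(t))^2dt\le E\int_0^\infty X(t)^2dt=c_i^2E\sum_{m,k}\min(r_i(m),r_i(k))\le2D_i .$$

The right side of (2.4) is thus finite by the Schwarz inequality.

Fix a policy, and let $\tau_{im}\le\infty$ be the day of the $(m+1)$st search of box $i$. The rows are independent and the policy uses only observed entries. Hence, given the history and the next choice, the rest of each row has its conditional law given the observed part of that row. Substituting (2.2) in (2.1) gives

$$\varphi_\sigma(P)=\sum_{i,l}c_ic_l\,E\sum_{m,k\ge0}r_l(k)\,I\{\tau_{im}<\infty,\ \tau_{im}\le\tau_{lk}\}.\tag{2.5}$$

Suppose this is finite. Then a.s. every search with positive index is eventually made, since otherwise its index would be counted on infinitely many days. So the terms with $l=i$ sum to $D_i$. For $i\ne l$, the two terms belonging to the pair of searches $(i,m)$, $(l,k)$ sum to at least $c_ic_l\min(r_i(m),r_l(k))$. By independence, the right side of (2.4) is a lower bound for $\varphi_\sigma(P)$.

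Under the B.B.K. rule the event in (2.5) implies $r_l(k)\le r_i(m)$, by the S.M.C. Each such pair then contributes at most $c_ic_l\min(r_i(m),r_l(k))$, and the terms with $l=i$ contribute at most $D_i$. The lower bound is attained. □

## 3. The posterior sampling rule.

At a given stage we write $w_i$, $r_i$ and $W=\sum w_i$ for the current values of the quantities above.

DEFINITION 3.1. The *posterior sampling rule* $\rho$ searches box $i$ with probability

$$\frac{w_i/c_i}{Z},\qquad Z=\sum_l w_l/c_l .$$

If $W=0$ the object has been found, and the choice is immaterial.

We first prove two lemmas.

LEMMA 3.1. *Let $\Phi\ge0$ be a function of the history, with finite initial value $\Phi_0$. Let $\Delta_i$ be its conditional expected decrease if box $i$ is searched next. Suppose that at every stage, a.s. on $\{W>0\}$,*

$$\sum_i \frac{w_i}{c_i}\,\Delta_i\ge W^2 .\tag{3.1}$$

*Then $\varphi_\rho(P)\le\Phi_0$.*

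PROOF. Under $\rho$ the next search has mean cost $W/Z$, so the next term of (2.1) has conditional mean $W^2/Z$. By (3.1) this is at most the conditional expected decrease of $\Phi$. Sum over the first $n$ stages, stopping if $W=0$, and let $n\to\infty$. □

Define

$$H(\mu,\mu')=\iint\frac{2xy}{x+y}\,\mu(dx)\mu'(dy).$$

Comparing the kernels shows that $G\le H\le2G$. For equal arguments more is true (cf. [3]).

LEMMA 3.2. *If $\mu$ is a measure on $(0,\infty)$ that is finite on compact sets, then $H(\mu,\mu)\le\frac\pi2G(\mu,\mu)$.*

PROOF. Put $u=\log(x/y)$. Two standard Fourier integrals give

$$\min(x,y)=\sqrt{xy}\,e^{-|u|/2}=\frac2\pi\sqrt{xy}\int_{-\infty}^\infty\frac{e^{\mathrm i\xi u}}{1+4\xi^2}\,d\xi,$$

$$\frac{2xy}{x+y}=\frac{\sqrt{xy}}{\cosh(u/2)}=\sqrt{xy}\int_{-\infty}^\infty\frac{e^{\mathrm i\xi u}}{\cosh\pi\xi}\,d\xi .$$

For measures that integrate $\sqrt x$, put $\hat\mu(\xi)=\int x^{1/2+\mathrm i\xi}\mu(dx)$. By Fubini's theorem,

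$$G(\mu,\mu')=\frac2\pi\int\frac{\hat\mu(\xi)\overline{\hat\mu'(\xi)}}{1+4\xi^2}\,d\xi,\qquad H(\mu,\mu)=\int\frac{|\hat\mu(\xi)|^2}{\cosh\pi\xi}\,d\xi .\tag{3.2}$$

Now $\cosh\pi\xi\ge1+\pi^2\xi^2/2\ge1+4\xi^2$. This proves the lemma for compactly supported $\mu$, and monotone convergence gives the general case. □

THEOREM 3.1. *For all $\mathbf p$ and $\mathbf c$ and every $P\in\mathscr M$,*

$$\varphi_\rho(P)\le\frac\pi2\,\varphi(P).$$

PROOF. Put $D_i^m=c_iE[\sum_{k\ge m}w_i(k)\mid\mathscr F_{im}]$. When box $i$ has been searched $m_i$ times, $1\le i\le N$, let

$$\Phi=\sum_iD_i^{m_i}+\sum_{i<l}H(\mu_i^{m_i},\mu_l^{m_l}).$$

Then $\Phi_0<\infty$, by Lemma 2.1 and the bound $H\le2G$.

A search of box $i$ changes only the quantities belonging to that box. In conditional expectation it subtracts $c_iw_i$ from $D_i^{m_i}$ and, if $r_i>0$, removes an atom of mass $c_i$ at $r_i$ from $\mu_i^{m_i}$. Since $H$ is linear in each argument,

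$$\frac{\Delta_i}{c_i}=w_i+\sum_{l\ne i}\int\frac{2r_iy}{r_i+y}\,\mu_l^{m_l}(dy).$$

Consider only boxes with positive $w$. By (2.3) they have positive indices, and the integral is at least $2r_iw_l/(r_i+r_l)$. Summing over these boxes,

$$\sum_i\frac{w_i}{c_i}\Delta_i\ \ge\ \sum_iw_i^2+\sum_{i<l}w_iw_l\Big(\frac{2r_i}{r_i+r_l}+\frac{2r_l}{r_i+r_l}\Big)=W^2 .$$

The indices, which the searcher does not know, have cancelled. By Lemma 3.1, $\varphi_\rho(P)\le\Phi_0$.

Let $\mu=\sum_i\mu_i$ and $C=\sum_i[D_i-\tfrac12G(\mu_i,\mu_i)]$. By Lemma 2.1, $C\ge0$ and $\varphi(P)=C+\frac12G(\mu,\mu)$. Using $H\ge G$ and then Lemma 3.2,

$$\Phi_0=\sum_i\big[D_i-\tfrac12H(\mu_i,\mu_i)\big]+\tfrac12H(\mu,\mu)\le C+\frac\pi4G(\mu,\mu)\le\frac\pi2\varphi(P).\qquad\square$$

COROLLARY 3.1. *Let $\theta$ be a parameter with any prior distribution. Suppose that, given $\theta$, the array has a law $P_\theta$ with independent rows satisfying the S.M.C. If $P$ is the unconditional law, then*

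$$\varphi_\rho(P)\le\frac\pi2E\varphi(P_\theta)\le\frac\pi2\varphi(P).$$

PROOF. Every policy satisfies $\varphi_\sigma(P)=E\varphi_\sigma(P_\theta)\ge E\varphi(P_\theta)$. Since $\rho$ does not depend on $\theta$, Theorem 3.1 may be applied for each $\theta$ with $\varphi(P_\theta)<\infty$ and then averaged. □

We next drop all assumptions on $P$. Let $\varphi^*(P)\le\varphi(P)$ be the optimal expected cost for a searcher who is shown the whole array in advance.

THEOREM 3.2. *For every law $P$, $\varphi_\rho(P)\le2\varphi^*(P)$.*

PROOF. We follow the idea of [11]. By conditioning, it suffices to treat a nonrandom array of finite optimal cost. Let $V$ be the infimum, over all continuations, of the remaining part of the sum (2.1). Let $\Delta_i$ be the decrease in $V$ caused by a search of box $i$.

Take a continuation within $\varepsilon$ of the infimum. It visits every box with $w_i>0$. Number these boxes in the order of their first visits. If box $i$ is searched now, we may afterwards use the same continuation with its first visit to $i$ deleted. The earlier terms of the sum do not increase, the later terms are unchanged, and the deleted term is at least $c_i\sum_{l\ge i}w_l$. Thus $\Delta_i\ge c_i\sum_{l\ge i}w_l-\varepsilon$, and

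$$\sum_i\frac{w_i}{c_i}\Delta_i\ge\sum_{i\le l}w_iw_l-\varepsilon Z\ge\tfrac12W^2-\varepsilon Z .$$

Let $\varepsilon\to0$ and apply Lemma 3.1 to $\Phi=2V$. □

## 4. The minimax ratio in the adaptive search problem.

Posterior sampling makes no attempt to estimate the $F_i$. We now show that, when the location probabilities are small, estimating them cannot appreciably improve the worst case. Define

$$v(\mathbf p,\mathbf c)=\inf_\sigma\ \sup_{P\in\mathscr I}\ \frac{\varphi_\sigma(P)}{\varphi(P)},$$

where $\sigma$ ranges over all randomized policies.

THEOREM 4.1. *Let $\delta=\sum p_i^2$. For all $\mathbf p$ and $\mathbf c$,*

$$\frac\pi2-\frac{11}{4+\log(1/\delta)}\le v(\mathbf p,\mathbf c)\le\frac\pi2 .$$

*In particular, $v(\mathbf p,\mathbf c)\to\pi/2$ uniformly in $\mathbf c$ as $\max p_i\to0$.*

PROOF. The upper bound is Theorem 3.1. The lower bound is negative if $\delta>\frac12$, so assume $\delta\le\frac12$.

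Let $J$ be the power of 2 with $1/(2\delta)<J\le1/\delta$. Let $Y_1,\dots,Y_N$ be independent and uniform on $\{1^2,2^2,\dots,J^2\}$. For small $t>0$ put $h_i=tc_i/p_i$ and $\theta_i=h_iY_i<1$. Under $P_\theta\in\mathscr I$, let $\alpha_{ij}$ be 0 with probability $\theta_i$ and 1 otherwise. Let $Q_t$ be the unconditional law. Since $E\varphi_\sigma(P_\theta)\ge\varphi(Q_t)$ for every $\sigma$,

$$v(\mathbf p,\mathbf c)\ge\varphi(Q_t)/E\varphi(P_\theta).\tag{4.1}$$

Write

$$A_1=E\frac1{Y_1},\qquad A_2=E\frac1{\max(Y_1,Y_2)},\qquad A_3=E\frac1{Y_1+Y_2}.$$

Under $P_\theta$ the index of box $i$ is $tY_i$ until the first zero is seen, and it vanishes thereafter. So $\mu_i$ is an atom of mass $p_i/(tY_i)$ at $tY_i$, and $D_i=p_i^2/(tY_i)$. By (2.4),

$$t\,E\varphi(P_\theta)=\delta A_1+\tfrac12(1-\delta)A_2 .\tag{4.2}$$

Under $Q_t$ the rows are still independent. The first $m$ entries of row $i$ contain no zero with probability $S_i(m)=E(1-h_iY_i)^m$. On that event the index is $t\,g_i(m)$, where

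$$g_i(m)=\frac{E[Y_i(1-h_iY_i)^m]}{S_i(m)}=\frac1{h_i}\Big(1-\frac{S_i(m+1)}{S_i(m)}\Big),$$

and off that event it is zero. By the Schwarz inequality $S_i$ is log-convex, so $g_i$ is nonincreasing and $Q_t\in\mathscr M$. For this law $t\sum D_i=\delta A_1$ and

$$t\,G(\mu_i,\mu_l)=p_ip_l\sum_{m,k}h_ih_l\,S_i(m)S_l(k)\min(g_i(m),g_l(k)).$$

Put $S(x)=Ee^{-xY_1}$ and $g=-S'/S$, which is also nonincreasing. As $t\to0$, $S_i(\lfloor x/h_i\rfloor)\to S(x)$ and $g_i(\lfloor x/h_i\rfloor)\to g(x)$. By Fatou's lemma, the lower limit of the double sum is at least

$$\int_0^\infty\!\!\int_0^\infty S(x)S(y)\min(g(x),g(y))\,dy\,dx=2\int_0^\infty S(x)\int_x^\infty(-S'(y))\,dy\,dx=2A_3 .$$

Hence (2.4) gives

$$\liminf_{t\to0}\,t\,\varphi(Q_t)\ge\delta A_1+(1-\delta)A_3 .\tag{4.3}$$

It remains to estimate the three means. We have

$$\delta J^2A_1\le2\delta J\le2,\qquad J^2A_2=\sum_{k=1}^J\frac{2k-1}{k^2}\le2(1+\log J).$$

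For $A_3$, compare the term $(k,l)$ with an integral over the square $(k-1,k]\times(l-1,l]$, and keep only the quarter disc of radius $J$. This gives

$$J^2A_3=\sum_{k,l=1}^J\frac1{k^2+l^2}\ge\frac\pi2\int_0^J\frac{z\,dz}{(z+\sqrt2)^2}\ge\frac\pi2(\log J-2).$$

Since $1-\delta\ge\frac12$, (4.2) and (4.3) now yield

$$\liminf_{t\to0}\frac{\varphi(Q_t)}{E\varphi(P_\theta)}\ge\frac\pi2\cdot\frac{\log J-2}{\log J+5}\ge\frac\pi2-\frac{11}{4+\log(1/\delta)} .\tag{4.4}$$

Together with (4.1), this proves the theorem. □

The corresponding example for Theorem 3.2 is simpler (cf. [16]). To *clear* a box means to search it until an overlook probability 0 is observed.

THEOREM 4.2. *For every $\kappa<2$ there is a problem with unit costs, equal location probabilities and $P\in\mathscr I$ such that $\varphi(P)>\kappa\varphi^*(P)$.*

PROOF. Let the $\alpha_{ij}$ be independent, equal to 0 with probability $h$ and to 1 otherwise. By (2.4), $\varphi(P)=(N+1)/(2h)$. Let $K_i$ be the position of the first zero in row $i$. Clearing the boxes in increasing order of $K_i$ has expected cost

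$$EK_1+\frac{N-1}2E\min(K_1,K_2)=\frac1h+\frac{N-1}{2h(2-h)} .\tag{4.5}$$

The ratio of $\varphi(P)$ to (4.5) tends to $2-h$ as $N\to\infty$. Take $h$ small. □

## 5. The search problem with a known prior.

A searcher who knows the prior can in principle use the Bayes rule. We show that in polynomial time this knowledge does not improve the worst-case constants of Section 3.

DEFINITION 5.1. A *finite problem* consists of $\mathbf p$, $\mathbf c$ and an explicit list of scenarios with their probabilities. For each box, a scenario specifies a finite initial string of overlook probabilities and a finitely supported distribution, not concentrated at 1, for the later ones. Given the scenario, all the later entries are drawn independently. All data are rational. The problem is *adaptive* if all the initial strings are empty.

An *efficient searcher* is an algorithm which, from the description of a finite problem and the observations so far, chooses the next box in polynomial time. It may make random choices with rational probabilities.

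Thus a finite adaptive problem is an adaptive search problem with a finitely supported prior, and $\rho$ is an efficient searcher.

THEOREM 5.1. (i) *Let $1\le\kappa<\pi/2$. It is NP-hard to approximate $\varphi(P)$ within a factor $\kappa$ for finite adaptive problems. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient searcher has expected cost at most $\kappa\varphi(P)$ on all of them.*

(ii) *For general finite problems the same statements hold for every $1\le\kappa<2$.*

*Both parts hold even if all overlook probabilities lie in $\{0,\frac12,1\}$ and each row, under its own marginal law, satisfies the S.M.C.*

We use the following consequence of Feige's construction [5]. It is contained in Proposition 3.2 of [4], with the parameters there taken to be $L$ and $\frac12e^{-L}$.

COVERING THEOREM. *Fix an integer $L>1$. Given a finite set $U$, a family $\mathscr A$ of subsets of $U$ and a positive integer $k\le|\mathscr A|$, it is NP-hard to distinguish between the following cases.*

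(Y) *Some $k$ members of $\mathscr A$ cover $U$.*

(N) *Any $Lk$ or fewer members of $\mathscr A$ leave at least a fraction $\frac12e^{-L}$ of $U$ uncovered.*

The plan is to take an example from Section 4 and encode its scenario in additional boxes. In case (Y) the scenario can be read from these boxes cheaply. In case (N) almost nothing about it can be read at a relevant cost.

PROOF OF THEOREM 5.1. *Step 1: the core.* We first fix a finite problem, called the core, with the following properties.

- It has unit costs, equal location probabilities and overlook probabilities in $\{0,1\}$. Each row satisfies the S.M.C.
- Its scenario $\omega$ is uniform on $\{0,1\}^b$.
- Its optimal cost $\varphi_0\ge1$ satisfies $\varphi_0>\kappa\psi_0$, where $\psi_0$ is the expected cost of clearing the boxes in a suitable order depending on $\omega$.
- For some integer $R$, after any history the expected number of further searches needed to clear all boxes is at most $R$.

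For (i), take $Q_t$ from Theorem 4.1, with equal location probabilities, unit costs, $N$ large and $t$ small and rational. This problem is adaptive, and its number $J^N$ of scenarios is a power of 2. Given $\theta$, the B.B.K. rule clears the boxes in decreasing order of $Y_i$, so the gap follows from (4.4). The constant $R$ exists because the $\theta_i$ are bounded away from zero.

For (ii), take the example of Theorem 4.2 with $h$ a power of $\frac12$. Let $\omega$ be a string of fair bits generating the first $M$ entries of every row. A searcher told $\omega$ can clear the boxes in increasing order of $\min(K_i,M+1)$. By dominated convergence the expected cost tends to (4.5) as $M\to\infty$, so a large $M$ gives the gap. Here $R=N/h$ will do.

Choose $\varepsilon$, the reciprocal of an integer, so that

$$\kappa(\psi_0+2\varepsilon)<(1-4\varepsilon)\varphi_0 .\tag{5.1}$$

Put

$$B=R/\varepsilon,\qquad L=8bB/\varepsilon,\qquad \zeta=\tfrac12e^{-L},$$

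and then choose an integer $d$ with

$$bB(1-\zeta)^{d/8}\le\varepsilon .\tag{5.2}$$

All these numbers depend only on $\kappa$ and on the core.

Let $T$ be the total cost of any policy for the core. Follow this policy for $B$ searches and then clear all boxes. This shows that

$$\varphi_0\le E\min(T,B)+R\Pr(T>B)\le(1+\varepsilon)E\min(T,B).$$

Hence every policy for the core satisfies

$$E\min(T,B)\ge(1-\varepsilon)\varphi_0 .\tag{5.3}$$

*Step 2: the construction.* Let $(U,\mathscr A,k)$ be an instance of the covering problem for this $L$. A scenario of the new problem consists of $bd$ independent pairs $(s_{lm},u_{lm})$, $1\le l\le b$, $1\le m\le d$, each uniform on $\{0,1\}\times U$. The core boxes keep their unit costs and follow the core scenario

$$\omega_l=s_{l1}+\dots+s_{ld}\pmod 2,\qquad 1\le l\le b.\tag{5.4}$$

For each $(l,m)$ add a *group* of auxiliary boxes $(l,m,A)$, $A\in\mathscr A$. Every overlook probability of box $(l,m,A)$ equals 0 if $s_{lm}=1$ and $u_{lm}\in A$, and equals $\frac12$ otherwise. There are $n'=bd|\mathscr A|$ auxiliary boxes, and each costs $\gamma=\varepsilon/(bdk)$ to search. They share equally the location probability $\eta=\varepsilon/(R+2n')$, and the core boxes share the rest equally.

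There are $(2|U|)^{bd}$ scenarios, so the construction takes polynomial time. The new problem is adaptive if the core is. Since $\omega$ is uniform, the core rows keep their laws and so satisfy the S.M.C. For an auxiliary row, $c_ir_i(m)/p_i$ is at least $\frac12$ at $m=0$, and for $m\ge1$ it is either always 0 or always $2^{-m-1}$. So these rows satisfy the S.M.C. too.

*Step 3: case* (Y). In each group search the $k$ boxes of a cover, at total cost $\varepsilon$. One of them shows a zero exactly when $s_{lm}=1$, so this reveals $\omega$. Next clear the core boxes in the order suited to $\omega$. Finally search the auxiliary boxes cyclically. If the object is in an auxiliary box, the last two phases cost at most $R+2n'$ on average. Therefore

$$\varphi(P)\le\varepsilon+\psi_0+\eta(R+2n')=\psi_0+2\varepsilon .\tag{5.5}$$

*Step 4: case* (N). We show that the total cost $T$ of every policy satisfies

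$$E\min(T,B)\ge(1-4\varepsilon)\varphi_0 .\tag{5.6}$$

Let $\mathbb P_1$ be the law of the whole experiment, conditioned on the object being in the core. Let $\mathbb P_0$ be the same law, except that $\omega$ is drawn uniformly and independently of the pairs $(s_{lm},u_{lm})$. The density $\Lambda=d\mathbb P_1/d\mathbb P_0$ is $2^b$ times the indicator of (5.4).

Under $\mathbb P_0$ the auxiliary observations are merely extra randomization. The searches of core boxes thus form a policy for the core, completed arbitrarily if there are only finitely many of them. The cost of this policy is at most $T$. By (5.3),

$$\mathbb E_0\min(T,B)\ge(1-\varepsilon)\varphi_0 .\tag{5.7}$$

Call a search *early* if the cumulative cost on its completion is at most $B$. Let $\mathscr G$ be generated by $\omega$, the core rows, the location, the policy's randomization and the results of the early auxiliary searches. Because the core overlook probabilities are 0 or 1, $\min(T,B)$ is $\mathscr G$-measurable.

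Once the other variables generating $\mathscr G$ are fixed, a given record of early auxiliary searches occurs exactly when each pair $(s_{lm},u_{lm})$ agrees with the results recorded in its own group. Under $\mathbb P_0$, therefore, the pairs are conditionally independent given $\mathscr G$, and each is uniform on its consistent values. Put $\beta_{lm}=\mathbb E_0[(-1)^{s_{lm}}\mid\mathscr G]$. Then

$$\mathbb E_0(\Lambda\mid\mathscr G)=\prod_{l=1}^b\Big(1+(-1)^{\omega_l}\prod_{m=1}^d\beta_{lm}\Big).\tag{5.8}$$

Call a group *quiet* if it receives at most $Lk$ early searches and none of them shows a zero. By (N), the sets tested in a quiet group leave a fraction $z\ge\zeta$ of $U$ uncovered. The consistent values of its pair are all those with $s=0$ and a fraction $z$ of those with $s=1$. So for a quiet group

$$0\le\beta_{lm}=\frac{1-z}{1+z}\le1-\zeta .$$

Let $\Gamma\in\mathscr G$ be the event that, for each $l$, at least $d/8$ of the groups $(l,m)$ are quiet. By (5.8) and (5.2),

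$$\mathbb E_0(\Lambda\mid\mathscr G)\ge1-b(1-\zeta)^{d/8}\ge1-\varepsilon\quad\text{on }\Gamma .\tag{5.9}$$

There are at most $B/\gamma=Lkd/8$ early auxiliary searches, so at most $d/8$ groups receive more than $Lk$ of them. A group with $s_{lm}=0$ never shows a zero. Hence $\Gamma$ occurs whenever, for each $l$, at least $d/4$ of the bits $s_{lm}$ vanish. By Hoeffding's inequality and (5.2),

$$\mathbb P_0(\Gamma^c)\le be^{-d/8}\le b(1-\zeta)^{d/8}\le\varepsilon/B .$$

Combining this with (5.7), (5.9) and $\varphi_0\ge1$,

$$\mathbb E_1\min(T,B)\ge(1-\varepsilon)\,\mathbb E_0[\min(T,B)I_\Gamma]\ge(1-\varepsilon)(1-2\varepsilon)\varphi_0 .$$

The object is in the core with probability $1-\eta\ge1-\varepsilon$, and (5.6) follows.

*Step 5: conclusion.* By (5.1), (5.5) and (5.6), an approximation of $\varphi(P)$ within the factor $\kappa$ distinguishes (Y) from (N).

Now suppose an efficient searcher always has expected cost at most $\kappa\varphi(P)$. For this searcher, $E\min(T,B)$ is at most the left side of (5.1) in case (Y), and at least the right side in case (N). The variable $\min(T,B)$ is bounded by a constant and is determined by at most $B/\gamma+1=O(k)$ searches. It can therefore be simulated in polynomial time, with exponentially small error in the random choices. The average of a constant number of simulations distinguishes (Y) from (N) with probability at least $\frac23$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. □

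## 6. Applications and examples.

(a) *The gold coin with unknown batch sizes.* In Hall's coin problem [8, Section 5], box $i$ starts with $n_i$ coins, one of which is the gold coin with probability $p_i$. Each search removes a random batch. If $m_i$ coins remain in box $i$, then $w_i=p_im_i/n_i$. So $\rho$ searches that box with probability proportional to $p_im_i/(n_ic_i)$. With equal costs and $p_i$ proportional to $n_i$, the rule is to choose one of the remaining coins uniformly and search its box.

Hall's optimal rule requires the expected batch sizes, and it assumes that they do not increase as a box empties. Under that assumption $\rho$ is within $\pi/2$ of optimal without knowing them. Without the assumption it is within a factor 2, even when batch sizes in different boxes are dependent.

(b) *The adaptive search problem with a general prior.* Corollary 3.1 covers the gamma and Dirichlet priors of [8] without the restrictions imposed there on their parameters. It also covers hierarchical priors, and priors under which neighboring boxes have similar overlook distributions. For every prior,

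$$\Psi\le\varphi(P)\le\frac\pi2\Psi,\qquad\text{where }\Psi=E\varphi(P_\theta).$$

The quantity $\Psi$ is explicit. For a law in $\mathscr I$, put $q_i=1-E\alpha_{i1}$ and $s=\frac12+\mathrm i\xi$. Summing geometric series, with $0^s=0$, gives

$$D_i=\frac{c_ip_i}{q_i},\qquad \hat\mu_i(\xi)=\frac{c_i\,(p_iq_i/c_i)^s}{1-E\alpha_{i1}^s}.$$

Then (2.4) and (3.2) express the optimal cost through a single integral.

The inequalities $1-\sqrt x\ge(1-x)/2$ and $\sqrt x\,|\log x|\le2(1-\sqrt x)$ on $(0,1]$ give

$$|\hat\mu_i|\le2\sqrt{D_i},\qquad \Big|\frac{d\hat\mu_i}{d\xi}\Big|\le2\sqrt{D_i}\,\big(2+|\log(p_iq_i/c_i)|\big).$$

The optimal cost is at least $\sum D_i$. So a Riemann sum with polynomially many terms, over a range $|\xi|=O(N/\varepsilon)$, evaluates it with relative error $\varepsilon$. For finite adaptive problems the Bayes cost can therefore be approximated within $\pi/2+\varepsilon$ in deterministic polynomial time. By Theorem 5.1, approximating it within $\pi/2-\varepsilon$ is NP-hard.

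(c) *Scheduling with unknown distributions.* Let job $i$ have weight $p_i$ and a positive integer length $K_i$. Put $c_i=1$ and $\alpha_{ij}=I\{j<K_i\}$. Then (2.1) is the expected weighted sum of completion times on one machine with preemption. In each period, $\rho$ serves an unfinished job chosen with probability proportional to its weight.

If the lengths are independent with nonincreasing hazard rates, the S.M.C. holds. Theorem 3.1 then puts this rule within $\pi/2$ of the best scheduler who knows the distributions. The example in Theorem 4.1 has geometric lengths, so no scheduler ignorant of the distributions has a smaller guarantee valid for all numbers of jobs.
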